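\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\BT}{\mathbb{T}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Iterative thresholding with mixed multi-constraints gives
near-minimizers of total variation for monotone blurs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
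\maketitle

\begin{abstract}
To restore images by iterative thresholding, one replaces the total variation
by the $\ell^1$ norm of wavelet coefficients that describes $B^1_{1,1}$. This
norm is infinite on images with edges, and the minimal values of the two
problems are not comparable. We prove that, on the torus in any dimension,
every minimizer of the wavelet functional nevertheless minimizes the total
variation functional up to a constant factor. The constant is independent of
the data and of all regularization parameters. The operator may be any one with
a radially nonincreasing frequency profile, which includes Gaussian blur and
band limitation. The cartoon may be expanded in a finite union of $C^2$ wavelet
systems containing a basis. Further components may carry constraints in
$B^{s_i}_{p_i,p_i}$ with $1\le p_i\le2$ and $s_i\notin[1/p_i,1]$. When the
profile is positive, this condition on the $s_i$ is also necessary. We deduce
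bounds for the iterates and a regularization theorem for solutions of bounded
variation.
\end{abstract}

\section{Introduction}

In a linear inverse problem one observes
$$g=Kf+e,$$
where $K:\cH\to\cH'$ is a bounded linear operator between Hilbert spaces and
$e$ is noise. Prior knowledge about $f$ is used by adding constraints to the
discrepancy $\|Kf-g\|^2$. For images with edges, two standard functionals are
\begin{align*}
&\|Ku-g\|^2+\al|u|_{BV},\\
&\|K(u+v)-g\|^2+\al_1\|v\|_{H^{-1}}^2+\al|u|_{BV}.
\end{align*}
They go back to [16] and [15]. In the second, $u$ is the cartoon and $v$ is the
texture. Both are instances of
\begin{equation}\label{F}
\cF(u,v)=\Big\|K\Big(u+\sum_{i=1}^nv_i\Big)-g\Big\|^2
+\sum_{i=1}^n\al_i\|v_i\|_{X_i}^{p_i}+\al|u|_{BV},
\end{equation}
where $v=(v_1,\dots,v_n)$, $n\ge0$, and $X_i$ is the Besov space
$B^{s_i}_{p_i,p_i}$.

The total variation is not a weighted $\ell^p$ norm of coefficients. For this
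reason it is replaced by the norm of $B^1_{1,1}$ in [6,9,10]. G.~Teschke [17]
allowed several frames, and S.~Khoramian [12] treated such problems together as
one functional with mixed multi-constraints. If $Tc$ is the function with
wavelet frame coefficients $c$, and $\tn{c}$ is the weighted $\ell^1$ norm
corresponding to $B^1_{1,1}$, the substitute for \eqref{F} is
\begin{equation}\label{Phi}
\Phi(c,v)=\Big\|K\Big(Tc+\sum_{i=1}^nv_i\Big)-g\Big\|^2
+\sum_{i=1}^n\al_i\|v_i\|_{X_i}^{p_i}+\al\tn{c}.
\end{equation}
The papers [9,10,12,17] study how iterative thresholding minimizes the
substitute. Here we ask whether its result solves the problem that was
replaced.

A comparison of norms cannot answer this, because $B^1_{1,1}\subset W^{1,1}$
contains no function with a jump. Take $K=I$, $n=0$ and a function
$g\in BV\cap L^2$ with a jump. Then $\inf\cF\le\al|g|_{BV}$. On the other hand,
$\al^{-1}\inf\Phi\to\infty$ as $\al\to0$, since otherwise Fatou's lemma would
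put $g$ in $B^1_{1,1}$. In spite of this, we will prove that
\begin{equation*}
\cF(Tc,v)\le C\big(\inf\cF+\Phi(c,v)-\inf\Phi\big)\qquad\text{for all }(c,v),
\tag{$*$}
\end{equation*}
with $C$ independent of $g,\al,\al_1,\dots,\al_n$ (Theorem \ref{main}). In
particular, a minimizer of $\Phi$ minimizes $\cF$ up to the factor $C$.

The assumptions are stated precisely in subsection 2.1. We work on $\BT^d$. The
wavelets are of class $C^2$, and $\|Kf\|$ is described by a nonincreasing
function of the frequency $|\xi|$. That function may decay arbitrarily fast or
vanish from some point on, and $C$ does not depend on it. The constraints
satisfy $1\le p_i\le2$ and
\begin{equation*}
s_i<1/p_i\quad\text{or}\quad s_i>1\qquad(1\le i\le n).\tag{$**$}
\end{equation*}
When the frequency profile is positive, $(*)$ holds \emph{if and only if}
$(**)$ does (Theorem \ref{nec}). Monotonicity of the profile cannot simply be
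omitted (Proposition \ref{mono}). We do not treat Haar wavelets, boundaries,
inpainting, or blurs with oscillating transfer functions, and we do not claim
that $C$ is close to $1$.

The closest earlier results are the following.
\begin{itemize}
\item[{[8]}] A.~Cohen, R.~DeVore, P.~Petrushev and H.~Xu proved that Haar
thresholding gives near-minimizers of the first functional above for $K=I$ and
$d=2$.
\item[{[3]}] P.~Bechler, R.~DeVore, A.~Kamont, G.~Petrova and P.~Wojtaszczyk
proved that greedy projections for compactly supported wavelets are bounded on
$BV(\BR^d)$, $d\ge2$. The Haar case is in [19].
\item[{[7]}] A.~Cohen, W.~Dahmen, I.~Daubechies and R.~DeVore proved weak-type
estimates, with power weights, for the wavelet coefficients of $BV$ functions.
Their excluded range of exponents corresponds to the range excluded in $(**)$.
\end{itemize}
These results concern explicit operations on the coefficients of a given
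function in one basis. In our setting the minimizer has no formula, the
expansion may be redundant, and $K$ may be severely ill-posed. Other links
between the two models are the $\Gamma$-convergence results of [5] and the
estimators of [11], which keep the total variation in the functional. Error
rates for $\ell^1$ constraints that are infinite at the solution are obtained
in [14] for finitely smoothing operators.

The proof of Lemma \ref{band} adapts the method of [7] to thresholds that need
not follow a power law. Proposition \ref{compare} combines the basic inequality
for the lasso, as in [4], with a hole-filling argument in the manner of [18],
carried out on the graph of dyadic cubes.

Section 2 contains the proofs and ends with a regularization theorem. In
section 3 we apply the results to the algorithms of [10,12,17].

\section{Mixed multi-constraints and total variation}

\subsection{The functionals and the assumptions}

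Let $d\ge1$, and let $\cH$ be the space of real functions in $L^2(\BT^d)$ with
mean zero. We regard them as periodic functions on $\BR^d$ and write
$|f|_{BV}=|Df|(\BT^d)$. Let $\cD_j$ be the set of dyadic cubes of side $2^{-j}$
in $[0,1)^d$, and let $\cD=\bigcup_{j\ge0}\cD_j$. A cube $I$ has level $j_I$,
side $\ell_I$ and lower corner $x_I$. The distance $|x_I-x_J|$ is measured on
the torus. For a function $\vartheta$ on $\BR^d$ put
$$\vartheta_I(x)=\sum_{k\in\BZ^d}\vartheta\big((x-x_I+k)/\ell_I\big).$$

As a tool we use the tensor product Meyer wavelets $\psi^e$,
$e\in\{0,1\}^d\setminus\{0\}$; see [13]. For $\ga=(I,e)$ write
$\psi_\ga=\psi^e_I$, $I_\ga=I$, $j_\ga=j_I$ and $\ell_\ga=\ell_I$. The $\psi^e$
are Schwartz functions, and $\{\ell_\ga^{-d/2}\psi_\ga\}$ is an orthonormal
basis of $\cH$. The spectrum of a wavelet of level $j$ lies in
$$A_j=\{\xi\in\BZ^d:2^j/3\le|\xi|_\infty\le2^{j+2}/3\}.$$
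For $f=\sum f_\ga\psi_\ga$, the norm of $B^s_{p,p}$ is given by
$$\|f\|_{s,p}^p=\sum_\ga\ell_\ga^{d-sp}|f_\ga|^p.$$
We write $\|f\|_B=\|f\|_{1,1}$, and note that $|f|_{BV}\le C\|f\|_B$. For
$\Om\subset\cD$ let $P_\Om f=\sum_{I_\ga\in\Om}f_\ga\psi_\ga$. Also let
$Q_j=P_{\cD_j}$ and $S_j=\sum_{i<j}Q_i$.

Fix $b\ge1$. We make three assumptions.
\begin{itemize}
\item[(K)] $K:\cH\to\cH'$ is bounded, and there is a nonincreasing function
$\kappa:(0,\infty)\to[0,\infty)$, called the profile, such that for all
$f\in\cH$
$$b^{-1}\sum_{\xi\ne0}\kappa(b|\xi|)|\hat f(\xi)|^2\le\|Kf\|^2
\le b\sum_{\xi\ne0}\kappa(|\xi|/b)|\hat f(\xi)|^2.$$
\item[(W)] The family $\{\varphi_\la\}$ consists of the functions
$\ell_I^{-d/2}\vartheta_I$, where $I\in\cD$ and $\vartheta$ runs through a
finite set of generators. Each generator is $C^2$ and has integral zero, and its
derivatives of order at most two decay faster than any power. Let $I_\la$ be
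the cube of $\varphi_\la$. For $c\in\ell^2$ put
$$Tc=\sum_\la c_\la\varphi_\la,\qquad \tn{c}=\sum_\la w_\la|c_\la|,\qquad
w_\la=\ell_{I_\la}^{d/2-1}.$$
Every $y\in\cH$ with $\|y\|_B<\infty$ equals $Tc$ for some $c\in\ell^2$ with
$\tn{c}\le b\|y\|_B$.
\item[(X)] For $1\le i\le n$ we have $1\le p_i\le2$, and $\|\cdot\|_{X_i}$ is a
norm, possibly with infinite values on $\cH$, such that
$b^{-1}\|y\|_{s_i,p_i}\le\|y\|_{X_i}\le b\|y\|_{s_i,p_i}$.
\end{itemize}

Condition (K) holds with $b=1$ for every convolution whose transfer function
has radially nonincreasing modulus. Examples are Gaussian blur, Poisson blur
and the ideal low-pass filter. It also holds for anisotropic Gaussians, and for
every operator with $\|Kf\|\asymp\|f\|_{H^{-a}}$, $a\ge0$.

In (W), the boundedness of $T:\ell^2\to\cH$ is standard. The last requirement
holds, for a suitable $b$, whenever the family contains an orthonormal wavelet
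basis, because such a basis characterizes $B^1_{1,1}$ [13].

For $g\in\cH'$ and $\al,\al_i>0$, we define $\cF$ on $\cH\times\cH^n$ by
\eqref{F} and $\Phi$ on $\ell^2\times\cH^n$ by \eqref{Phi}. Put
$$R_i(y)=\al_i\|y\|_{X_i}^{p_i},\qquad
\Delta(u,v)=\Big\|K\Big(u+\sum_iv_i\Big)-g\Big\|^2+\sum_iR_i(v_i).$$
Unless we say otherwise, constants, including those implied by $\lesssim$,
depend only on $d,b,n,s_i,p_i$ and the generators.

\begin{lemma}\label{Kdiag}
Let $\kappa_j=\kappa(2^j)$ for $j\in\BZ$, and let $r$ be the least integer with
$2^r\ge3b\sqrt d$. Then
$$\sum_\ga\kappa_{j_\ga+r}\ell_\ga^d|y_\ga|^2\lesssim\|Ky\|^2\lesssim
\sum_\ga\kappa_{j_\ga-r}\ell_\ga^d|y_\ga|^2\qquad(y\in\cH).$$
\end{lemma}

\begin{proof}
Each $\xi$ lies in at most three sets $A_j$. For $\xi\in A_j$ we have
$\kappa_{j+r}\le\kappa(b|\xi|)$ and $\kappa(|\xi|/b)\le\kappa_{j-r}$. Now use
(K) together with
$$\|Q_jy\|^2\le\sum_{\xi\in A_j}|\hat y(\xi)|^2,\qquad
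|\hat y(\xi)|^2\le3\sum_{j:\,\xi\in A_j}|\widehat{Q_jy}(\xi)|^2.\qedhere$$
\end{proof}

Call two cubes \emph{adjacent} if their levels differ by at most one and their
closures meet in $\BT^d$. Let $\dist$ be the path distance in the resulting
graph on $\cD$.

\begin{lemma}\label{ad}
For every $\la$,
$$\sum_\ga2^{\dist(I_\ga,I_\la)/2}\,\ell_\ga^{d-1}|(\varphi_\la)_\ga|
\lesssim w_\la.$$
In particular, $\|Tc\|_B\lesssim\tn{c}$.
\end{lemma}

\begin{proof}
Let $I=I_\la\in\cD_j$ and $J=I_\ga\in\cD_k$, and put
$t=1+2^{\min(j,k)}|x_I-x_J|$. Expand the coarser of the two functions by
Taylor's formula and use the vanishing moments of the finer one. This gives the
usual estimate
$$\Big|\int_{\BT^d}\vartheta_I\psi_\ga\Big|\lesssim
2^{-d\max(j,k)}\,2^{-\nu|j-k|}\,t^{-d-2},$$
with $\nu=2$ if $k\ge j$ and $\nu=1$ if $k<j$. A path through the ancestors of
$I$ and $J$ shows that $\dist(I,J)\le|j-k|+2\log_2t+C$. Since
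$$\ell_\ga^{d-1}|(\varphi_\la)_\ga|
=2^k2^{jd/2}\Big|\int_{\BT^d}\vartheta_I\psi_\ga\Big|,$$
the terms of level $k$ contribute at most $Cw_\la2^{-|j-k|/2}$. Sum over $k$.
\end{proof}

\subsection{Oscillations on families of cubes}

Fix $f\in\cH$ with $|f|_{BV}<\infty$. Define
$$a_I=\inf_{t\in\BR}\ \ell_I^{-d}\int_{\BR^d}
\frac{|f(x)-t|}{(1+|x-x_I|/\ell_I)^{3d+3}}\,dx,\qquad m_I=\ell_I^{d-1}a_I.$$
If $f\ne0$, all $a_I$ are positive. Comparing the weights and using
periodicity, we get a constant $C_0\ge2$ such that
\begin{equation}\label{slow}
\begin{aligned}
a_I&\le C_0a_J&&\text{if $I,J$ are adjacent},\\
a_I&\le(1+2^j|x_I-x_J|)^{3d+3}a_J&&\text{if }I,J\in\cD_j.
\end{aligned}
\end{equation}
The wavelets and the kernel of $\nabla S_j$ annihilate constants and decay
rapidly. Hence
\begin{equation}\label{loc}
|f_\ga|\lesssim a_{I_\ga},\qquad
\int_I|\nabla S_jf|\lesssim m_I\quad(I\in\cD_j).
\end{equation}
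We will use the coarea formula, and the Poincar\'e and relative isoperimetric
inequalities on cubes [1].

\begin{lemma}\label{band}
Let $\cB\subset\cD$ satisfy one of the following conditions.
\begin{itemize}
\item[(a)] $a_J\ge2a_I$ whenever $I,J\in\cB$ and $\ell_J<\ell_I$.
\item[(b)] $a_J/\ell_J\le\frac12a_I/\ell_I$ whenever $I,J\in\cB$ and
$\ell_J<\ell_I$.
\end{itemize}
Then $\sum_{I\in\cB}m_I\lesssim|f|_{BV}$. In particular,
$\sum_{I\in\cD_j}m_I\lesssim|f|_{BV}$ for every $j$.
\end{lemma}

\begin{proof}
We may assume that $\cB$ is finite. For $\ell_J\le\ell_I$ put
$\omega(I,J)=(1+|x_I-x_J|/\ell_I)^{-d-1}$. There is a constant $C_1$ such that,
for $i\le j$,
$$\sum_{I\in\cD_i}\omega(I,J)\le C_1\quad(J\in\cD_j),\qquad
\sum_{J\in\cD_j}\omega(I,J)\ell_J^d\le C_1\ell_I^d\quad(I\in\cD_i).$$
All cubes in the rest of the proof belong to $\cB$.

\emph{Step 1: removal of bad cubes.} In case (a), call $I$ good if
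\begin{equation}\label{gooda}
\sum_{J:\,\ell_J\le\ell_I}\omega(I,J)\ell_J^{d-1}\le3C_1\ell_I^{d-1},
\end{equation}
and bad otherwise. The level of $I$ contributes at most $C_1\ell_I^{d-1}$ to
this sum. Given $J$, on the $\nu$-th coarser level occupied by $\cB$ we have
$a_I\le2^{-\nu}a_J$. Therefore
$$\sum_{I\text{ bad}}m_I\le\frac1{2C_1}\sum_J\ell_J^{d-1}
\sum_{I:\,\ell_I>\ell_J}\omega(I,J)a_I\le\frac12\sum_Jm_J.$$
In case (b), call $J$ good if
\begin{equation}\label{goodb}
\sum_{I:\,\ell_I\ge\ell_J}\omega(I,J)\le3C_1.
\end{equation}
In the same way,
$$\sum_{J\text{ bad}}m_J\le\frac1{2C_1}\sum_I\sum_{J:\,\ell_J<\ell_I}
\omega(I,J)\ell_J^d\,\frac{a_J}{\ell_J}\le\frac12\sum_Im_I.$$
So in both cases it is enough to sum over the set $\cG$ of good cubes.

\emph{Step 2: removal of tails.} For $R=1,2,4,\dots$ let $U_{I,R}\subset\BR^d$
be the open cube with centre $x_I$ and side $R\ell_I$. Put
$$\osc(f,U)=|U|^{-2}\int_U\int_U|f(x)-f(x')|\,dx\,dx'.$$
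Taking for $t$ the mean of $f$ on $U_{I,1}$, we obtain
$a_I\lesssim\sum_RR^{-d-3}\osc(f,U_{I,R})$. Thus it suffices to prove
\begin{equation}\label{claim}
\sum_{I\in\cG}\ell_I^{d-1}\osc(f,U_{I,R})\lesssim R^{d+2}|f|_{BV}.
\end{equation}
For fixed $R$, all the cubes $U_{I,R}$ lie in a union of $O(R^d)$ periods.

\emph{Step 3: case (b).} Among the good cubes $I$ with $U_{I,R}$ containing a
given point, let $J$ be a smallest one. Each of them has
$\omega(I,J)\gtrsim R^{-d-1}$. By \eqref{goodb}, there are $O(R^{d+1})$ of them.
The Poincar\'e inequality gives
$$\ell_I^{d-1}\osc(f,U_{I,R})\lesssim R^{1-d}|Df|(U_{I,R}),$$
and \eqref{claim} follows by summation.

\emph{Step 4: case (a).} We keep $\cG$ fixed. Since
$\osc(f,U)=\int\osc(1_{\{f>t\}},U)\,dt$, the coarea formula reduces
\eqref{claim} to the same inequality for $1_E$, where $E$ is a periodic set of
finite perimeter. Let $\pi_I$ be the smaller of the densities of $E$ and its
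complement in $U_{I,R}$. Then $\osc(1_E,U_{I,R})\le2\pi_I$. If $\pi_I>0$, the
relative isoperimetric inequality gives
$$\pi_I^{1-1/d}(R\ell_I)^{d-1}\lesssim|D1_E|(U_{I,R}).$$
For $\nu\ge1$ let $\cG_\nu=\{I\in\cG:2^{-\nu-1}<\pi_I\le2^{-\nu}\}$. Going from
large cubes to small ones, select $\cG_\nu'\subset\cG_\nu$ with two properties.
The cubes $U_{I,R}$, $I\in\cG'_\nu$, are disjoint. For each $J\in\cG_\nu$, the
cube $U_{J,R}$ meets some selected $U_{I,R}$ with $\ell_I\ge\ell_J$. For such a
pair $\omega(I,J)\gtrsim R^{-d-1}$, so \eqref{gooda} yields
\begin{align*}
\sum_{J\in\cG_\nu}\ell_J^{d-1}\pi_J
&\lesssim2^{-\nu}R^{d+1}\sum_{I\in\cG_\nu'}\ell_I^{d-1}\\
&\lesssim2^{-\nu/d}R^2\sum_{I\in\cG'_\nu}|D1_E|(U_{I,R})
\lesssim2^{-\nu/d}R^{d+2}|1_E|_{BV}.
\end{align*}
Summing over $\nu$ completes the proof.
\end{proof}

For $\Om\subset\cD$ and $k\ge1$, let $\partial_k\Om$ be the set of cubes that
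are within distance $k$ both of $\Om$ and of $\cD\setminus\Om$. The next lemma
bounds a wavelet projection by the boundary of its index set.

\begin{lemma}\label{proj}
For every $\Om\subset\cD$,
$$|P_\Om f|_{BV}\lesssim|f|_{BV}+\sum_{I\in\partial_1\Om}m_I.$$
\end{lemma}

\begin{proof}
Let $\chi_j$ be the indicator of the union of the cubes in $\Om\cap\cD_j$. Then
$$\nabla P_{\Om\cap\cD_j}f=\chi_j\nabla Q_jf+E_j,\qquad
E_j=\sum_{j_\ga=j}\big(1_\Om(I_\ga)-\chi_j\big)f_\ga\nabla\psi_\ga.$$
Call two cubes opposite if exactly one of them belongs to $\Om$. A term of
$E_j$ with $I_\ga=I$ is supported on the cubes of $\cD_j$ opposite to $I$. If
there are any, let $J$ be one that minimizes $|x_I-x_J|$. Some neighbour of $J$
in $\cD_j$ is closer to $I$, so $J\in\partial_1\Om$. By the decay of
$\nabla\psi^e$, \eqref{loc} and \eqref{slow}, the $L^1$ norm of this term is at
most
$$Cm_I(1+2^j|x_I-x_J|)^{-4d-4}\le Cm_J(1+2^j|x_I-x_J|)^{-d-1}.$$
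Hence $\|E_j\|_{L^1}\lesssim\sum_{J\in\cD_j\cap\partial_1\Om}m_J$.

Next, summation by parts gives
$$\sum_{j<N}\chi_j\nabla Q_jf=\chi_{N-1}\nabla S_Nf
+\sum_{j=1}^{N-1}(\chi_{j-1}-\chi_j)\nabla S_jf.$$
By \eqref{loc} and Lemma \ref{band}, the first term on the right has $L^1$ norm
$\lesssim|f|_{BV}$. The function $\chi_{j-1}-\chi_j$ is supported on the cubes
of $\cD_j$ that are opposite to their parents. These cubes lie in
$\partial_1\Om$, so \eqref{loc} bounds the remaining sum as required. We have
proved the estimate for $S_NP_\Om f$, uniformly in $N$. Let $N\to\infty$ and
use the lower semicontinuity of the total variation.
\end{proof}

\subsection{A decomposition adapted to the constraints}

In this subsection and the next we assume (K), (W), (X) and $(**)$. For
$j\in\BZ$ and $t\ge0$ define
$$\rho_0(j,t)=\kappa_{j+r}2^{-j}t,\qquad
\rho_i(j,t)=\al_i2^{j(s_ip_i-1)}t^{p_i-1}\quad(1\le i\le n),$$
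where $t^0=1$. These functions measure the cost of a coefficient of size $t$
relative to its contribution to $\|\cdot\|_B$. Indeed, by Lemma \ref{Kdiag} and
(X),
\begin{equation}\label{cost}
\begin{aligned}
\sum_\ga\ell_\ga^{d-1}|y_\ga|\,\rho_0(j_\ga,|y_\ga|)&\lesssim\|Ky\|^2
\lesssim\sum_\ga\ell_\ga^{d-1}|y_\ga|\,\rho_0(j_\ga-2r,|y_\ga|),\\
\sum_\ga\ell_\ga^{d-1}|y_\ga|\,\rho_i(j_\ga,|y_\ga|)&\asymp R_i(y)
\qquad(1\le i\le n).
\end{aligned}
\end{equation}
For every $i$ and $j$, the function $\rho_i(j,t)$ is nondecreasing in $t$, and
$\rho_i(j,t)/t$ is nonincreasing.

For $\tau>0$ and an integer $k\ge1$, let $\cB_i(\tau,k)$ be the set of cubes
$I$ for which there are integers $j_I',j_I''\in[j_I-k,j_I+k]$ with
$$\rho_i(j_I',a_I)\le2^k\tau,\qquad\rho_i(j_I'',a_I)\ge2^{-k}\tau.$$

\begin{lemma}\label{costband}
For $0\le i\le n$, we have $\sum_{I\in\cB_i(\tau,k)}m_I\lesssim k|f|_{BV}$.
\end{lemma}

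\begin{proof}
We may assume $f\ne0$. Let $I,J\in\cB_i(\tau,k)$ and $D=j_J-j_I\ge2k$.

Suppose first that $i=0$ or $s_ip_i<1$. Then
$\rho_i(j+1,t)\le2^{-\sigma}\rho_i(j,t)$, with $\sigma=1$ or
$\sigma=1-s_ip_i$, respectively. If $a_J<2a_I$, then
$$2^{-k}\tau\le\rho_i(j_J'',a_J)\le2^{1-\sigma(D-2k)}\rho_i(j_I',a_I)
\le2^{1-\sigma(D-2k)+k}\tau.$$
This forces $D\le Ck$.

Now suppose that $i\ge1$ and $s_i>1$. For a cube $I$ in $\cB_i(\tau,k)$, the
number
$$\rho_i(j_I,a_I)=\al_i2^{j_Ip_i(s_i-1)}(a_I/\ell_I)^{p_i-1}$$
lies between $2^{-Ck}\tau$ and $2^{Ck}\tau$. The same holds for $J$. So
$a_J/\ell_J>\frac12a_I/\ell_I$ again forces $D\le Ck$.

Split $\cB_i(\tau,k)$ according to the residue of the level modulo a
sufficiently large integer of size $O(k)$. Each part satisfies (a) or (b) of
Lemma \ref{band}.
\end{proof}

For $\Om\ne\cD$ we define the depth $h(I)=\dist(I,\cD\setminus\Om)$ and the
sets $\Om_k=\{I:h(I)>k\}$, $k\ge0$. Thus $\Om_0=\Om$.

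\begin{proposition}\label{dec}
Let $f\in\cH$, $|f|_{BV}<\infty$ and $\tau>0$. There are a set
$\Om\subsetneq\cD$ and a decomposition
$$f=P_\Om f+f^\flat+f_0+f_1+\dots+f_n,$$
whose terms are projections of $f$ onto disjoint sets of cubes, with the
following properties. The constants do not depend on $\tau$.

A) $|P_\Om f|_{BV}\lesssim|f|_{BV}$, and
$\|P_{\Om\setminus\Om_k}f\|_B\lesssim k|f|_{BV}$ for all $k\ge0$.

B) $\|f^\flat\|_B\lesssim|f|_{BV}$, and
$\|Kf_0\|^2+\sum_{i=1}^nR_i(f_i)\lesssim\tau|f|_{BV}$.

C) For every $y\in\cH$ and $1\le i\le n$,
$$\|P_\Om y\|_B\lesssim\tau^{-1}\|Ky\|^2+|f|_{BV},\qquad
\|P_\Om y\|_B\lesssim\tau^{-1}R_i(y)+|f|_{BV}.$$
\end{proposition}

\begin{proof}
Let
$$\Om=\{I:\rho_i(j_I,a_I)>\tau\text{ for all }0\le i\le n\}.$$
By Lemma \ref{band}, $\min_{I\in\cD_j}a_I\lesssim2^{-j}|f|_{BV}$. Since
$\kappa_{j+r}\le\kappa_0$, it follows that $\Om\ne\cD$.

A) If $I\in\partial_k\Om$, there are cubes $I'\notin\Om$ and $I''\in\Om$ within
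distance $k$ of $I$. For some $i$ we then have
$$\rho_i(j_{I'},a_{I'})\le\tau<\rho_i(j_{I''},a_{I''}).$$
By \eqref{slow}, $a_{I'}$ and $a_{I''}$ differ from $a_I$ by a factor at most
$C_0^k$. So $I\in\cB_i(\tau,k\lceil\log_2C_0\rceil)$, and Lemma \ref{costband}
gives
$$\sum_{I\in\partial_k\Om}m_I\lesssim k|f|_{BV}.$$
The first assertion follows from Lemma \ref{proj}. The second follows from
\eqref{loc}, because $\Om\setminus\Om_k\subset\partial_k\Om$ for $k\ge1$.

B) Let $\rho(I)$ denote $\rho_i(j_I,a_I)$ for some $0\le i\le n$, or
$\rho_0(j_I-2r,a_I)$. For each $t>0$, Lemma \ref{costband} applies with $k=2r$
to the set $\{I:t<\rho(I)\le2t\}$. Summing over $t=2^\nu\tau$, $\nu\in\BZ$, we
obtain
\begin{equation}\label{two}
\sum_{\rho(I)\le\tau}m_I\rho(I)\lesssim\tau|f|_{BV},\qquad
\sum_{\rho(I)>\tau}\frac{m_I}{\rho(I)}\lesssim\frac{|f|_{BV}}\tau.
\end{equation}
For each $I\notin\Om$ choose an index $i$ with $\rho_i(j_I,a_I)\le\tau$. If
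$i\ge1$, assign the coefficients of $f$ on $I$ to $f_i$. If $i=0$, assign them
to $f_0$ when $\rho_0(j_I-2r,a_I)\le\tau$, and to $f^\flat$ otherwise. The cubes
of $f^\flat$ lie in $\cB_0(\tau,2r)$, which gives the bound for $f^\flat$. The
other bounds follow from \eqref{loc}, \eqref{cost} and the first inequality in
\eqref{two}.

C) Let $I\in\Om$, $0\le i\le n$ and $\rho(I)=\rho_i(j_I,a_I)$. Then
$\rho(I)>\tau$ and
$$\rho_i(j_I,t)\ge\rho(I)\min(1,t/a_I).$$
Hence $\rho_i(j_I,t)\ge\tau$ as soon as $t\ge\tau a_I/\rho(I)$. Consequently,
for all $t\ge0$,
$$t\le\tau^{-1}t\,\rho_i(j_I,t)+\tau a_I/\rho(I).$$
Put $t=|y_\ga|$, multiply by $\ell_\ga^{d-1}$, and sum over $I_\ga\in\Om$. Then
use \eqref{cost} and the second inequality in \eqref{two}.
\end{proof}

\subsection{Comparison of the minimizers}

The norm $\|P_\Om f\|_B$ can be much larger than $|f|_{BV}$. The point of the
next proof is that this large quantity cancels when two values of $\Phi$ are
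compared.

\begin{proposition}\label{compare}
Let $\cF(f,z)<\infty$. There is $(\tilde u,\tilde v)\in\cH\times\cH^n$, with
$\|\tilde u\|\le\|f\|$ and $\|\tilde v_i-z_i\|\le\|f\|$, that has the following
property. Suppose that $\delta\ge0$, $\Phi(c,v)<\infty$, and
$$\Phi(c,v)\le\Phi(\tilde c,\tilde v)+\delta\qquad
\text{for all $\tilde c\in\ell^2$ with }T\tilde c=\tilde u.$$
Then $\cF(Tc,v)\lesssim\cF(f,z)+\delta$.
\end{proposition}

\begin{proof}
Put $E=\cF(f,z)$, so that $\al|f|_{BV}\le E$. Apply Proposition \ref{dec} with
$\tau=L\al$, where the constant $L\ge1$ is fixed in Step 2. Until then, no
constant depends on $L$. Let
$$\tilde u=P_\Om f+f^\flat,\qquad\tilde v_i=z_i+f_i.$$
These satisfy the stated norm bounds. Since
$\tilde u+\sum\tilde v_i=f+\sum z_i-f_0$, part B gives
\begin{equation}\label{comp}
\Delta(\tilde u,\tilde v)\lesssim LE.
\end{equation}
Write $u=Tc$ and $\Delta=\Delta(u,v)$.

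\emph{Step 1: the error on $\Om$.} We have
$$u-f=y-\sum_i(v_i-z_i),\qquad y=u+\sum_iv_i-f-\sum_iz_i.$$
Both $\|Ky\|^2$ and $R_i(v_i-z_i)$ are at most $2(\Delta+E)$. Applying part C to
each term, we obtain
\begin{equation}\label{inside}
\al\|P_\Om(u-f)\|_B\lesssim L^{-1}\Delta+E.
\end{equation}

\emph{Step 2: a family of competitors.} Let $h_\la=h(I_\la)$. For $k\ge0$, let
$c^k$ be the restriction of $c$ to the indices with $h_\la>k$, and put
$$t_k=\tn{c-c^k}=\sum_{h_\la\le k}w_\la|c_\la|,\qquad
\beta_k=\sum_\la2^{-|h_\la-k|/2}w_\la|c_\la|.$$
The function $y_k=\tilde u-Tc^k$ belongs to $\cH$ and equals
$$f^\flat+P_{\Om\setminus\Om_k}f+P_{\Om_k}(f-u)
+\sum_\la c_\la\big(P_{\Om_k}-1_{\Om_k}(I_\la)\big)\varphi_\la.$$
A coefficient $(\varphi_\la)_\ga$ enters the last sum only if exactly one of
$I_\ga,I_\la$ lies in $\Om_k$. In that case
$\dist(I_\ga,I_\la)\ge|h_\la-k|$, because $h$ is $1$-Lipschitz. By Lemma
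\ref{ad}, this sum has $B$-norm $\lesssim\beta_k$. Together with parts A and B
and \eqref{inside}, this gives
\begin{equation}\label{yk}
\al\|y_k\|_B\lesssim(1+k)E+L^{-1}\Delta+\al\beta_k.
\end{equation}
By (W), $y_k=Tc'$ with $\tn{c'}\le b\|y_k\|_B$. Then $T(c^k+c')=\tilde u$, and
the hypothesis yields
$$\Delta+\al\tn{c^k}+\al t_k\le
\Delta(\tilde u,\tilde v)+\al\tn{c^k}+b\al\|y_k\|_B+\delta.$$
Cancel the finite term $\al\tn{c^k}$, and insert \eqref{comp} and \eqref{yk}.
Now fix $L$ so large that the resulting multiple of $L^{-1}\Delta$ is at most
$\Delta/2$. We arrive at
\begin{equation}\label{hole}
\Delta+\al t_k\le C_2\big((1+k)E+\delta+\al\beta_k\big)\qquad(k\ge0).
\end{equation}

\emph{Step 3: averaging over the depth.} Let $2^{-1/4}\le q<1$, and put
$$\Sigma=\sum_\la q^{h_\la}w_\la|c_\la|\le\tn{c}<\infty.$$
Then $\sum_{k\ge0}(1-q)q^kt_k=\Sigma$. Since
$q^{k-h_\la}\le2^{|k-h_\la|/4}$, we also have
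$$\sum_{k\ge0}(1-q)q^k\beta_k\le(1-q)\,\Sigma\sum_{\nu\in\BZ}2^{-|\nu|/4}.$$
Fix $q$ so close to $1$ that the right side is at most $\Sigma/(2C_2)$.
Multiplying \eqref{hole} by $(1-q)q^k$ and summing over $k$, we obtain
\begin{equation}\label{fin}
\Delta+\al\Sigma\lesssim E+\delta.
\end{equation}

\emph{Step 4: the total variation.} We have $t_0\le\Sigma$, $\beta_0\le\Sigma$,
and
$$u-P_\Om f=f^\flat-y_0+T(c-c^0).$$
By part B, \eqref{yk}, Lemma \ref{ad} and \eqref{fin},
$\al\|u-P_\Om f\|_B\lesssim E+\delta$. Part A now gives
$$\al|u|_{BV}\le\al|P_\Om f|_{BV}+C\al\|u-P_\Om f\|_B\lesssim E+\delta.$$
With \eqref{fin}, this proves the proposition.
\end{proof}

\begin{theorem}\label{main}
{\bf (Near-minimization)} Assume (K), (W) and (X), and suppose that
$s_i\notin[1/p_i,1]$ for $1\le i\le n$. There is a constant $C$, depending only
on $d,b,n,s_i,p_i$ and the generators, such that
$$\cF(Tc,v)\le C\big(\inf\cF+\Phi(c,v)-\inf\Phi\big)$$
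for all $g\in\cH'$, all $\al,\al_1,\dots,\al_n>0$, and all
$(c,v)\in\ell^2\times\cH^n$.
\end{theorem}

\begin{proof}
We may assume $\Phi(c,v)<\infty$. Apply Proposition \ref{compare} with
$\delta=\Phi(c,v)-\inf\Phi$, and take the infimum over $(f,z)$.
\end{proof}

Neither infimum has to be attained in this theorem.

\subsection{Necessity of the condition on the constraints}

We begin with functions whose coefficients stay near a prescribed threshold on
many levels.

\begin{lemma}\label{example}
Let $0\le\theta\le1$. There are $f\in\cH$ and $\eta>0$ such that, with constants
depending only on $d$ and $\theta$,
$$|f_\ga|\lesssim\ell_\ga^\theta,\qquad\|Q_jf\|_B\lesssim1,\qquad
|S_Nf|_{BV}\lesssim\sqrt N.$$
Moreover, the set $G=\{\ga:|f_\ga|>\eta\ell_\ga^\theta\}$ satisfies
$$\sum_{\ga\in G,\ N'\le j_\ga<N}\ell_\ga^{d-1+\theta}\gtrsim N-N'$$
whenever $N'\ge0$ and $N-N'$ is sufficiently large. If $\theta<1$, then
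$|f|_{BV}\le2$.
\end{lemma}

\begin{proof}
We will find $f$ and an integer $q\ge2$ such that the stated bounds on the total
variation hold and, for all $j\ge0$ and $k\ge1$,
\begin{equation}\label{three}
|f_\ga|\lesssim\ell_\ga^\theta,\qquad
\sum_{j_\ga=j}\ell_\ga^{d-1}\big(\ell_\ga^\theta|f_\ga|\big)^{1/2}\lesssim1,
\qquad|\hat f(2^{qk},0,\dots,0)|\gtrsim2^{-qk}.
\end{equation}
This is enough. The first two bounds give $\|Q_jf\|_B\lesssim1$. The third
frequency occurs only on the levels $qk$ and $qk+1$, so
$\|Q_{qk}f\|_B+\|Q_{qk+1}f\|_B\gtrsim1$. By the second bound, the indices
outside $G$ contribute only $O(\sqrt\eta)$ to this sum. Fix $\eta$ small. By the
first bound, the sum of $\ell_\ga^{d-1+\theta}$ over the indices of $G$ on these
two levels is then $\gtrsim1$.

For $\theta=1$, take $q=2$ and $f(x)=\sum_{i\ge0}2^{-i}\cos(2\pi2^ix_1)$. Only
boundedly many terms contribute to each level, and \eqref{three} follows. Also
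$$\|\nabla S_Nf\|^2\lesssim\sum_{j<N}4^j\|Q_jf\|^2\lesssim N.$$

For $\theta<1$, choose $q$ with $\theta q\le q-3$. Choose a set $A$ of positive
integers with $\#(A\cap[1,j])=\theta j+O(1)$ and with no element congruent to
$1$, $2$ or $3$ modulo $q$. Let $\mu$ be the law of $\sum_{i\in A}\xi_i2^{-i}$,
where the $\xi_i$ are independent fair bits. Let $f$ be the function of $x_1$
with mean zero and derivative $\mu-1$. Then $|f|_{BV}\le2$, and
$|S_Nf|_{BV}\lesssim1$ by \eqref{loc} and Lemma \ref{band}.

On level $j$, the measure $\mu$ charges $O(2^{\theta j})$ dyadic intervals, each
with mass $O(2^{-\theta j})$. Only the wavelets with $e=(1,0,\dots,0)$ have
nonzero coefficients. The primitive of the one-dimensional Meyer wavelet is a
Schwartz function with integral zero. So integration by parts gives
$$|f_\ga|\lesssim2^{-\theta j}\sum_{k'}(1+|k_1-k'|)^{-4}.$$
Here $2^{-j}k_1$ is the first coordinate of $x_{I_\ga}$, the index $k'$ runs
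over the charged intervals, and the distance is taken modulo $2^j$. This proves
the first bound in \eqref{three}. The second follows by subadditivity of the
square root. Finally, $2^{qk}x_1\in[0,1/8]$ modulo $1$ for $\mu$-almost every
$x_1$. Hence $\operatorname{Re}\hat\mu(2^{qk})\ge\cos(\pi/4)$, which gives the
third bound.
\end{proof}

\begin{theorem}\label{nec}
Assume (K), (W) and (X), with $\kappa>0$ everywhere. Then $(*)$ holds with a
constant independent of $g,\al,\al_1,\dots,\al_n$ if and only if
$s_i\notin[1/p_i,1]$ for every $i$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{main}. Suppose that $(*)$ holds and that, say,
$s=s_1$ and $p=p_1$ satisfy $1/p\le s\le1$. Constants in this proof may depend
on the constant in $(*)$. Choose $\theta\in[0,1]$ with $\theta(p-1)=sp-1$. Take
$f$ from Lemma \ref{example}, and put $f^N=S_Nf$. Then
$$\|f^N\|_{s,p}^p\lesssim
\sum_{j_\ga<N}\ell_\ga^{d-sp+\theta(p-1)}|f_\ga|=\|f^N\|_B\lesssim N.$$
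For $\eps,\beta>0$ consider the problem with
$$g=Kf^N,\qquad\al=\eps,\qquad\al_1=\eps\beta,\qquad\al_i=1\quad(i\ge2),$$
and let $V_\eps(\beta)=\eps^{-1}\inf\Phi$. Taking $v_1=f^N$ and the other
variables zero, we get $V_\eps(\beta)\lesssim\beta N$. Taking $u=f^N$ and $v=0$,
we get $\inf\cF\lesssim\eps\sqrt N$.

Choose $(c,v)$ with $\Phi(c,v)\le\inf\Phi+\eps$. By $(*)$,
$\beta\|v_1\|_{X_1}^p\lesssim\sqrt N$. Using the same point for the parameter
$2\beta$, we find
$$V_\eps(2\beta)\le V_\eps(\beta)+C\sqrt N.$$
Start from $\beta=2^{-\lceil\log_2N\rceil}$ and iterate. This gives
\begin{equation}\label{upper}
V_\eps(1)\lesssim\sqrt N\log N\qquad\text{for all }\eps>0.
\end{equation}

Now take $\beta=1$, keep $N$ fixed and large, and let $\eps\to0$. The chosen
points satisfy $\Phi(c,v)\to0$. By Lemma \ref{Kdiag}, the positivity of
$\kappa$, and (X), every Meyer coefficient of $Tc+v_1-f^N$ tends to zero. So for
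small $\eps$ and every $\ga\in G$ with $j_\ga<N$, one of $|(Tc)_\ga|$ and
$|(v_1)_\ga|$ exceeds $\eta\ell_\ga^\theta/3$. Since
$d-sp+\theta p=d-1+\theta$, we obtain
$$V_\eps(1)+1\gtrsim\|Tc\|_B+\|v_1\|_{s,p}^p\gtrsim
\sum_{\ga\in G,\ j_\ga<N}\ell_\ga^{d-1+\theta}\gtrsim N.$$
For large $N$ this contradicts \eqref{upper}.
\end{proof}

The same argument shows that some condition on $K$ is needed.

\begin{proposition}\label{mono}
Assume (W) and $n=0$. There is a compact convolution operator, with a positive
radial transfer function, for which $(*)$ fails for every constant $C$.
\end{proposition}

\begin{proof}
Let $N_k=k!$ and $\eps_k=4^{-N_{k+1}}$. Let the square of the transfer function
be $\eps_k|\xi|$ for $2^{N_k}\le|\xi|<2^{N_{k+1}}$, $k\ge1$, and $1$ for
$|\xi|<2$. Take $f$ from Lemma \ref{example} with $\theta=0$. Put $g=Kf$ and
$V(\al)=\al^{-1}\inf\Phi$.

Suppose $(*)$ holds. Then a point with $\Phi(c)\le\inf\Phi+\al$ has
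$\|KTc-g\|^2\lesssim\al$. Hence $V(\al/2)\le V(\al)+C$.

The function $u=S_{N_k+2}f$ satisfies $\|u\|_B\lesssim N_k$. Since
$\|Q_jf\|^2\lesssim2^{-j}$, it also satisfies
$\|K(u-f)\|^2\lesssim\eps_kN_{k+1}$. By (W), $V(\al)\lesssim N_k$ for
$\al\ge\eps_kN_{k+1}$. Halving $\al$ repeatedly, we get
$$V(\eps_k)\lesssim N_k+\log N_{k+1}.$$
On the other hand, take $\al=\eps_k$ and sum over the levels
$N_k+2\le j_\ga<N_{k+1}-d-1$. For every $c$ and all large $k$, the argument of
Lemma \ref{Kdiag} gives
$$\al^{-1}\Phi(c)\gtrsim\sum_\ga\ell_\ga^{d-1}
\big(|(Tc)_\ga-f_\ga|^2+|(Tc)_\ga|\big)\gtrsim N_{k+1},$$
where the last step uses the indices in $G$. The two bounds are incompatible as
$k\to\infty$.
\end{proof}

\subsection{A regularization theorem for functions of bounded variation}

The regularization arguments in [9,12] need an exact solution at which the
constraint is finite. For the constraint $\tn{\cdot}$, this excludes every image
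with an edge. Theorem \ref{main} allows such images.

\begin{theorem}\label{reg}
Assume (K), (W) and $n=0$. Let $f^\dagger\in\cH$ and $M,\eps>0$. Suppose that
$$|f^\dagger|_{BV}\le M,\qquad\|g-Kf^\dagger\|\le\eps,\qquad
\Phi(c)\le\inf\Phi+\eps^2,$$
and put $u=Tc$.

A) $|u|_{BV}\lesssim M+\eps^2/\al$ and
$\|K(u-f^\dagger)\|^2\lesssim\eps^2+\al M$.

B) If $\al=\eps^2/M$, then for every $\nu\ge1$ with $\kappa(b\nu)>0$,
$$\|u-f^\dagger\|_{L^1}\lesssim M/\nu+\eps\,\kappa(b\nu)^{-1/2}.$$

C) Suppose that $\kappa>0$, that $\al(\eps)\to0$, and that $\eps^2/\al(\eps)$
stays bounded as $\eps\to0$. Then, for $1\le q<d/(d-1)$,
$$\lim_{\eps\to0}\ \sup\|u-f^\dagger\|_{L^q}=0,$$
where the supremum is over all $g$ and $c$ as above.
\end{theorem}

\begin{proof}
Since $\inf\cF\le\eps^2+\al M$, part A follows from Theorem \ref{main}. Let
$y=u-f^\dagger$. Let $y^\nu$ be its convolution with $\nu^d\chi(\nu\,\cdot)$,
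where $\chi$ is a fixed Schwartz function with integral one and spectrum in the
unit ball. Then $\|y-y^\nu\|_{L^1}\lesssim|y|_{BV}/\nu$. By (K),
$\|y^\nu\|\lesssim\kappa(b\nu)^{-1/2}\|Ky\|$. Therefore
$$\|y\|_{L^1}\lesssim\frac{M+\eps^2/\al}{\nu}
+\Big(\frac{\eps^2+\al M}{\kappa(b\nu)}\Big)^{1/2}.$$
This proves B. Letting first $\eps\to0$ and then $\nu\to\infty$ proves C for
$q=1$. The other exponents follow by interpolation with the Sobolev inequality
$\|y\|_{L^{d/(d-1)}}\lesssim|y|_{BV}$.
\end{proof}

For fixed $M$, part B gives the rate $\eps^{1/(1+a)}$ when $\kappa(t)=t^{-2a}$,
and the rate $(\log(1/\eps))^{-1/2}$ for Gaussian blur.

\section{Outcomes for thresholding algorithms}

\subsection{Multi-frame iterations with mixed multi-constraints}

Keep the assumptions of Theorem \ref{main}. Suppose also that each
$\|\cdot\|_{X_i}$ is a weighted $\ell^{p_i}$ norm of the coefficients in an
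orthonormal basis of $\cH$. The bases may be different. For example, one may use
sufficiently regular wavelet bases, or the Fourier basis when $p_i=2$.

For $x=(c,v)\in\ell^2\times\cH^n$ put $\mathbf Kx=K(Tc+\sum_iv_i)$. After
multiplying both functionals by a constant, we may assume $\|\mathbf K\|<1$.
This changes only $\kappa$, $g$ and the parameters. The iteration of [9,12,17]
is
$$x^0=0,\qquad x^{k+1}=\mathbf S\big(x^k+\mathbf K^*(g-\mathbf Kx^k)\big).$$
Here $\mathbf S$ sends a coordinate $t$, whose constraint is $w|\cdot|^p$, to the
minimizer of $t'\mapsto(t'-t)^2+w|t'|^p$. Write $x^k=(c^k,v^k)$ and $u^k=Tc^k$.

\begin{corollary}\label{ista}
A) $\limsup_{k\to\infty}\cF(u^k,v^k)\le C\inf\cF$. If $\Phi$ has a minimizer
$x^*$, then for all $k\ge1$
$$\cF(u^k,v^k)\le C\big(\inf\cF+\|x^*\|^2/k\big).$$

B) If $\{\varphi_\la\}$ is a single orthonormal basis, then for all $k\ge1$
$$\cF(u^k,v^k)\le C\inf_{(f,z)}\Big(\cF(f,z)
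+\frac{\|f\|^2+\sum_i\|z_i\|^2}{k}\Big).$$
\end{corollary}

\begin{proof}
We recall a standard estimate; see [2]. The point $x^{k+1}$ minimizes the
surrogate functional
$$\Phi(x)+\|x-x^k\|^2-\|\mathbf K(x-x^k)\|^2,$$
which is the sum of $\|x\|^2$ and a convex function. Consequently, for every
$x$,
$$\Phi(x^{k+1})+\|x-x^{k+1}\|^2\le\Phi(x)+\|x-x^k\|^2.$$
The choice $x=x^k$ shows that $\Phi(x^k)$ is finite and nonincreasing. Summation
then gives
\begin{equation}\label{rate}
\Phi(x^k)\le\Phi(x)+\|x\|^2/k\qquad\text{for every }x.
\end{equation}
In particular $\Phi(x^k)\to\inf\Phi$, and A follows from Theorem \ref{main}.

In B the operator $T$ is unitary. Given $(f,z)$ with $\cF(f,z)<\infty$, take
$(\tilde u,\tilde v)$ from Proposition \ref{compare}, and put
$x=(T^{-1}\tilde u,\tilde v)$. By \eqref{rate}, the hypothesis of that
proposition holds for $x^k$ with
$$\delta=\|x\|^2/k\lesssim\Big(\|f\|^2+\sum_i\|z_i\|^2\Big)\Big/k.\qedhere$$
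\end{proof}

Up to the factor $C$, part B is the bound \eqref{rate} for the proximal gradient
method applied to $\cF$ itself. That method solves a total variation denoising
problem at every step, whereas the iteration above uses only scalar shrinkage.

The corollary needs no positive lower bound on the weights. The convergence
theorems of [9,12] assume such a bound. It fails for an $H^{-1}$ constraint, and
it fails for the weights $w_\la$ when $d\ge3$.

\subsection{Deblurring with cartoon and texture}

The model of I.~Daubechies and G.~Teschke [10] has $d=2$, $n=1$, $p_1=2$ and
$s_1=-1$. Since $-1<1/2$, Corollary \ref{ista} gives the following result for
its periodic version.

\begin{corollary}
Let $K$ be a convolution on $\BT^2$ whose transfer function has radially
nonincreasing modulus. Let $\{\varphi_\la\}$ be an orthonormal wavelet basis as
in (W). Let $(u^k,v^k)$ be the iterates above, after the same normalization, for
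$$\|K(u+v)-g\|^2+\al_1\sum_\la\ell_{I_\la}^2|\langle v,\varphi_\la\rangle|^2
+\al\sum_\la|\langle u,\varphi_\la\rangle|.$$
Then the functional
$$\mathcal E(u,v)=\|K(u+v)-g\|^2+\al_1\|v\|_{H^{-1}}^2+\al|u|_{BV}$$
satisfies $\limsup_k\mathcal E(u^k,v^k)\le C\inf\mathcal E$, where $C$ depends
only on the wavelet basis.
\end{corollary}

\begin{proof}
Condition (K) holds with $b=1$. The weighted norm of $v$ is equivalent to
$\|v\|_{H^{-1}}$ and to $\|v\|_{-1,2}$ [13]. So (X) holds and
$\mathcal E\asymp\cF$. Apply Corollary \ref{ista}.
\end{proof}

In particular, the constant does not depend on the width of a Gaussian blur.
Corollary \ref{ista} applies equally to a second component in $L^2$, or to a
smooth component in $H^2$. For a component in $H^s$ with $1/2\le s\le1$ and a
positive profile, Theorem \ref{nec} shows that the uniform comparison $(*)$ is
false.

\subsection{Multi-constraints on the cartoon}

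Subsection 3.3 of [12] places several constraints on the same function. This can
be done here with no restriction on the smoothness indices.

\begin{corollary}
Let $R(u)$ be a finite sum of terms $\beta\|u\|_Y^p$, where $\beta>0$,
$1\le p\le2$, and each norm $\|\cdot\|_Y$ is equivalent to some
$\|\cdot\|_{s,p}$ with $s\in\BR$. Under the assumptions of Theorem \ref{main},
inequality $(*)$ remains true when $R(u)$ is added to $\cF$ and $R(Tc)$ is added
to $\Phi$. The constant now depends also on the norms $\|\cdot\|_Y$, but not on
the parameters $\beta$.
\end{corollary}

\begin{proof}
Include $R(u)$ in $\Delta(u,v)$ in the proof of Proposition \ref{compare}. The
function $\tilde u$ is obtained from $f$ by deleting Meyer coefficients. Hence
$R(\tilde u)\lesssim R(f)$, and \eqref{comp} still holds. The rest of the proof
is unchanged.
\end{proof}

\end{document}
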